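\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\ZZ}{\Z_{p^r}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\slack}{\mathrm{sl}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{List decoding of convolutional codes over integer residue rings close to the column distance bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every rate $k/n$ and delay $T$ we give an explicit convolutional code over $\ZZ$ and a deterministic list decoder for errors at unknown positions. Fix $\eps>0$. Given $j+1\le T+1$ received blocks, the decoder returns in polynomial time a list, of size polynomial in $n$ and $T$, that covers the first block of every codeword within distance $(1-\eps)(n-k)(j+1)$. If $\log p$ exceeds a polynomial in $n$ and $T$, the block is recovered exactly. Over large prime fields this yields maximum distance profile (MDP) codes that can be list decoded from almost as many errors as their column distances. For smaller $p$, including $p=2$, the block is recovered up to its $\lambda$ highest $p$-adic digits, where $\lambda$ is polynomial in $n$ and $T$ and independent of $r$. The exponents in the time and list size bounds depend on $\eps$ and are very large.
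\end{abstract}

\begin{keyword}
Convolutional codes, finite rings, MDP codes, list decoding
\end{keyword}

\end{frontmatter}

\section{Introduction}

Convolutional codes are a natural choice when a stream has to be decoded with bounded delay. The protection they offer within $j+1$ blocks is measured by the $j$-th column distance, which for rate $k/n$ over a field is at most $(n-k)(j+1)+1$. Codes that meet this bound for as long as their degree permits are called MDP \cite{GRS}; see \cite{AGLR,NPT} for the theory over $\ZZ$. On the erasure channel their full capability is reached by linear algebra \cite{TRS}. Lieb, Napp and Pinto \cite{LNP} carried erasure decoding over to $\ZZ$, where they list the possible codewords one $p$-adic digit at a time. When the positions of the errors are unknown, the situation is much worse. The cost of the Viterbi algorithm is exponential in the degree, and algebraic decoding was left open in the paper that introduced MDP codes \cite[Section 6 of the arXiv version]{GRS}.

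Error decoders are known for several structured families \cite{Ro,GHI,GLN,LS}, also over $\ZZ$ \cite{MDC}. For the closely related tree codes, see \cite{NW} and the recent decoder of Wang \cite{Wa}, which corrects a small constant fraction of errors over a fixed alphabet. For block codes, list decoding from almost as many errors as there are parity checks was achieved with folded Reed--Solomon codes \cite{GR} and recently with Reed--Solomon codes over prime fields \cite{BCPZZ,Je}; see \cite{YZ} for Galois rings. These algorithms rest on polynomial interpolation. They do not apply directly to a window of a convolutional code, which as a block code has minimum distance at most $n-k+1$. We know of no earlier polynomial time decoder that goes beyond half the column distance for MDP codes of arbitrary rate and unbounded degree.

In this paper we show that, in the list sense, suitable convolutional codes handle errors almost as well as erasures. For fixed $\eps>0$, our decoder tolerates $(1-\eps)(n-k)(j+1)$ arbitrary errors in a window of $j+1\le T+1$ blocks. It runs in polynomial time and returns polynomially many candidates for the first block (Theorem \ref{main}). Put $M=n(T+1)$. If $p>2^{3M^6}$, the candidates are exact, and for $r=1$ the code can be taken to be MDP (Corollary \ref{mdp}). For other primes the highest $\lfloor 3M^6/\log_2p\rfloor$ digits stay undetermined, so the result has content only when $r$ exceeds this number. The alphabets are large, and so is the exponent of the running time. We make no claim of practicality.

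The idea is to give the sliding parity-check matrix entries that are powers of $2$ with quadratic exponents. Each entry of the syndrome is then dominated $2$-adically by one error. An error that dominates several consecutive entries reveals its position and can be turned into an erasure. Beyond half the distance, most of the positions suggested in this way may be false. We prove that $O(\log M)$ well chosen bits suffice to steer the process, so the decoder can try all choices. Several ingredients come from elsewhere. Fast growing and quadratic exponents appear in the MDP constructions of \cite{ANP,ANNR}. Separating terms by their order of magnitude is the principle of zigzag decoding \cite{SG} and is also used in \cite{Wa}. We pass from $\ZZ$ to $\Q$ by an orthogonal lattice computation in the style of \cite{NS}, and our voting rule adapts the credit method of \cite{BE}.

The paper is organized as follows. Section 2 introduces the codes and a combinatorial model of their syndromes. Section 3 presents the algorithm and the main result. Section 4 bounds the number of bits that have to be guessed.

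\section{Preliminary results}

Throughout, $1\le k<n$ and $m=n-k$, and all intervals consist of integers. A polynomial matrix $H(D)=\sum_l H^lD^l\in\ZZ[D]^{m\times n}$ is a {\bf parity-check matrix} of the convolutional code
$$\C=\{w(D)=\textstyle\sum_l w^lD^l\in\ZZ^n[D]:H(D)w(D)=0\}.$$
The first $j+1$ blocks of a codeword lie in the kernel of the {\bf truncated sliding parity-check matrix}
$$H^c_j=\begin{bmatrix}H^0&&\\ \vdots&\ddots&\\ H^j&\cdots&H^0\end{bmatrix}.$$
The {\bf $j$-th column distance} $d^c_j$ is the least Hamming weight of $(w^0,\dots,w^j)$ over the codewords with $w^0\ne0$. Over a field, a code of rate $k/n$ and degree $\delta$ has $d_j^c\le m(j+1)+1$, and equality is possible only for
$$j\le L=\lfloor\delta/k\rfloor+\lfloor\delta/m\rfloor .$$
The code is {\bf MDP} if equality holds for all these $j$ \cite{GRS}.

Fix a delay $T$ and put $M=n(T+1)$. From now on
\begin{equation}\label{H}
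H(D)=\sum_{l=0}^TH^lD^l,\qquad H^l=\Big(2^{(mnl+na-mb)^2}\Big)_{1\le a\le m,\ 1\le b\le n}.
\end{equation}
We regard $H^c_T$ both over $\Z$ and over $\ZZ$. We say that its column $c$ {\bf starts} at row $b(c)=m(\lceil c/n\rceil-1)+1$. The entry in row $x$ and column $c$ is $2^{(nx-mc)^2}$ if $x\ge b(c)$, and $0$ otherwise. The minor on rows $x_1<\dots<x_t$ and columns $c_1<\dots<c_t$ is {\bf proper} if $b(c_a)\le x_a$ for all $a$. For a set $E$ of columns let
$$\slack_E(z)=z-|\{c\in E:b(c)\le z\}|.$$

\begin{Lem}\label{minors}
\begin{itemize}
\item[(i)] Every minor of $H_T^c$ has absolute value at most $\Delta=2^{M^5}$. A proper minor is nonzero and has the same $2$-adic absolute value as the product of its diagonal entries.
\item[(ii)] If $\slack_E(z)\le\slack_E(z_1)$ for $0\le z\le z_1$, then the columns of $E$ that start by row $z_1$, with equally many consecutive rows ending at $z_1$, give a proper minor.
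\end{itemize}
\end{Lem}

\begin{proof}
(i) There are fewer than $M$ rows and the entries are at most $2^{M^4}$. By the rearrangement inequality, the identity is the only permutation $\pi$ minimizing $\sum_a(nx_a-mc_{\pi(a)})^2$.

(ii) If the $t$-th largest of these columns started after row $z_1-t+1$, we would have $\slack_E(z_1-t+1)>\slack_E(z_1)$.
\end{proof}

The next lemma lowers the degree of $H(D)$ by a standard Pad\'e approximation.

\begin{Lem}\label{degree}
Let $\delta\ge0$, $T=L$ and $p>\Delta$. One can compute in polynomial time a matrix $\widetilde H(D)\in\ZZ[D]^{m\times n}$ whose row degrees add up to at most $\delta$, with $\ker\widetilde H^c_j=\ker H^c_j$ for $j\le L$. Its code has $d^c_j=m(j+1)+1$ for all $j\le L$.
\end{Lem}

\begin{proof}
All proper minors are units. Write $\delta=m\nu+t$ with $0\le t<m$, and let $u(D)=\sum_{l\le L}u^lD^l$ be a row vector. Then $u(D)H(D)\bmod D^{L+1}$ has degree at most $\nu$ exactly when the first $n(L-\nu)$ entries of $(u^L,\dots,u^0)H^c_L$ vanish. The leading principal minors of $H_L^c$ are proper. Hence we may prescribe the last
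$$m(L+1)-n(L-\nu)=m(\nu+1)-k\lfloor\delta/k\rfloor\ge m-t$$
entries of $(u^L,\dots,u^0)$. If degree $\nu+1$ is allowed, we may prescribe all of $u^0$. Taking $m-t$ rows of the first kind and $t$ of the second, we get $U(D)$ with $U(0)$ invertible. Put $\widetilde H=UH\bmod D^{L+1}$.

Suppose that $w\in\ker H^c_j$ has support $E$ of size at most $m(j+1)$. Then $\slack_E$ attains its maximum over $[0,m(j+1)]$ at some $z_1\ge1$. By Lemma \ref{minors}, $w$ vanishes on the columns that start by $z_1$, so $w^0=0$. Conversely, write $\widetilde H=[H_1\ H_2]$ with $H_1$ square, so that $\det H_1(0)$ is a unit. Choose $u$ with $\det(H_1)u\equiv(1,0,\dots,0)^\top\bmod D^{j+1}$. The codeword $(-\mathrm{adj}(H_1)H_2u,\ \det(H_1)u)$ shows that $d_j^c\le m(j+1)+1$.
\end{proof}

We now describe which error dominates an entry of the syndrome once some columns have been eliminated.

\begin{Def}
A {\bf peeling problem} consists of integers $1\le N\le M$, a real function $\alpha(x,\beta)$ on $\Z\times[1,M-1]$ that is strictly increasing in $x$, a set $E\subseteq[1,M]$ of columns, and real {\bf heights} $u_c$ for $c\in E$. A {\bf state} is a set $S\subseteq[1,M]$. For $c,d\in E$, we say that $c$ {\bf beats} $d$ at row $x\in\Z$ in $S$ if it has the larger value of
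\begin{equation}\label{value}
u_c+\sum_{\beta<c}\alpha\big(x+|S\cap[1,\beta]|,\beta\big),
\end{equation}
ties going to the larger column. If $E\not\subseteq S$, the {\bf owner} of a row $x\in[1,N-|S|]$ is the column of $E\setminus S$ that beats all others of $E\setminus S$ at $x$.

The decoder does not know $E$ or the heights. For each state and row it can obtain a {\bf reading}, which is either empty or a pair $(c,u)$ with $c\notin S$. If $c$ owns the rows $x-1,\dots,x+2$, the reading at $x$ is $(c,u_c)$. All other readings are fixed but arbitrary.
\end{Def}

A reading is {\bf correct} if it gives the owner and its height. If an interval of rows has $t$ different owners, at most $3t$ of its readings are incorrect. By convention, the rows $0$ and $N-|S|+1$ are owned by fictitious columns $0$ and $M+1$, and any requirement to beat these is void.

\begin{Lem}\label{basic}
\begin{itemize}
\item[(i)] Let $c<d$. If $d$ beats $c$ at $x$ in $S$, it does so in $S'$ at all rows $\ge x+|S\setminus S'|$. If $c$ beats $d$ at $x$ in $S$, it does so in $S'$ at all rows $\le x-|S'\setminus S|$. In particular, the sequence of owners is nondecreasing.
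\item[(ii)] Let $c^-<c<c^+$ and $S'\subseteq S$. If $c$ beats both $c^-$ and $c^+$ at some row in $S$, the same holds at some row in $S'$.
\item[(iii)] Add a column $d$ to $S$, where $E\not\subseteq S\cup\{d\}$. If $d$ owns $t\ge1$ rows, then in the sequence of owners its $t$ terms are replaced by $t-1$ terms, and nothing else changes. Otherwise one term is deleted, next to the place where $d$ would be inserted.
\end{itemize}
\end{Lem}

\begin{proof}
Part (i) follows from the monotonicity of $\alpha$. For (ii), move from row $x$ to row $x+|(S\setminus S')\cap[1,c-1]|$. The first argument of $\alpha$ in \eqref{value} then does not decrease for $\beta<c$ and does not increase for $\beta\ge c$.

For (iii), let $F_x(c)$ be the value \eqref{value} minus $\sum_{\beta<d}\alpha(x+|S\cap[1,\beta]|,\beta)$. It is nonincreasing in $x$ for $c\le d$ and nondecreasing for $c\ge d$. In $S\cup\{d\}$, row $x$ compares the values $F_x(c)$ for $c<d$ and $F_{x+1}(c)$ for $c>d$. Let $o$ and $o'$ be the old and new sequences of owners. If $o(x)<d$ and $o(x+1)\le d$, then every $c>d$ in $E\setminus S$ has
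$$F_{x+1}(c)<F_{x+1}(o(x+1))\le F_x(o(x+1))\le F_x(o(x)),$$
so $o'(x)=o(x)$. Similarly, $o'(x)=o(x+1)$ if $o(x)\ge d$ and $o(x+1)>d$. Finally, if $o(x)<d<o(x+1)$, then $o'(x)$ is one of these two columns.
\end{proof}

Let $A$ consist of the rows $x_0+1,\dots,x_0+N$ of $H_T^c$, renumbered from $1$, and put $b'(c)=b(c)-x_0$. Let $s=Ae$, where $e\in\Q^M$ has support $E$. For a state $S$ and $x\in[1,N-|S|]$, let $f=f_S(x)$ be the least integer with
$$f-|\{c\in S:b'(c)\le f\}|\ge x .$$
The set $S[x]=\{c\in S:b'(c)\le f\}$ has exactly $f-x$ elements, and by minimality its $t$-th element starts by row $x+t-1$. Define the linear form
$$\varphi_x(v)=\det\,[A_{S[x]}\mid v],\quad\text{taken on the rows }x,\dots,f .$$
Call $c$ {\bf active} at $x$ if $c\notin S$ and $b'(c)\le f$. Then $\pm\varphi_x(A_c)$ is a proper minor if $c$ is active, and zero otherwise. A column that is active at $x$ is active at all later rows. We call $S$ {\bf successful} if no column of $E$ is active at row $1$.

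The {\bf computed reading} at $x$ is $(c,u)$ if $c$ is active at $x$ and
$$|\varphi_x(s)/\varphi_x(A_c)|_2=|\varphi_{x+1}(s)/\varphi_{x+1}(A_c)|_2=2^u .$$
It is empty if there is no such pair, or if $x$ is the last row.

\begin{Lem}\label{model}
There is a peeling problem with column set $E$ and heights $u_c=\log_2|e_c|_2$ whose readings agree with the computed ones in every state that is not successful. Two columns of known heights can be compared in polynomial time.
\end{Lem}

\begin{proof}
For a large $\Lambda$ put
$$a(x,c)=-(n(x+x_0)-mc)^2-\Lambda\max(b'(c)-x,0).$$
Then $\alpha(x,\beta)=a(x,\beta+1)-a(x,\beta)$ is strictly increasing in $x$. Let $c_0\le\dots\le c_{|S|}$ be the elements of $S$ together with $c$, and let $V(c)=\sum_ta(x+t,c_t)$. We have $V(\beta+1)-V(\beta)=\alpha(x+|S\cap[1,\beta]|,\beta)$. So \eqref{value} equals $u_c+V(c)$ up to a term independent of $c$.

For active $c$, Lemma \ref{minors} gives $V(c)=\log_2|\varphi_x(A_c)|_2$ up to a term independent of $c$. For inactive $c\notin S$ the coefficient of $-\Lambda$ is strictly larger. Indeed, row $f$ is then matched with a column that has not started, and the later rows are matched with columns at least as large as before.

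Hence, if $S$ is not successful and $\Lambda$ is large, the owner of $x$ maximizes $|e_c\varphi_x(A_c)|_2$. If $c$ owns $x-1,\dots,x+2$, it is the only maximizer at $x$ and at $x+1$, since $\alpha$ is strictly increasing. By the ultrametric inequality, $(c,u_c)$ satisfies the definition of the computed reading. No other pair does, again because $\alpha$ is strictly increasing. In successful states we let all readings be correct. To compare columns, one compares the coefficients of $\Lambda$ first.
\end{proof}

\begin{Ex}
For $n=2$, $k=1$ and $T=7$ we have
$$H(D)=[\,2+2^9D+2^{25}D^2+\cdots,\quad 1+2^4D+2^{16}D^2+\cdots].$$
Let $e_1=1$ and $e_4=2^{41}$ be the only errors. The entries of the syndrome have $2$-adic valuations $1,9,25,49,77,105,141,185$. In the empty state the owners are $1,1,1,1,4,4,4,4$. Column $c$ is read at $x$ when the valuation grows by $8x+4-4c$, so the columns read are $1,1,1,2,4,4,4$. The fourth reading is incorrect.
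\end{Ex}

\section{A decoding algorithm for errors}

Suppose that the blocks $v^0,\dots,v^j\in\ZZ^n$ are received, with $j\le T$. We look for the blocks $w^0,\dots,w^i$ of the solutions of $H^c_jw=0$ that satisfy
\begin{equation}\label{radius}
\wt(v^l-w^l,\dots,v^j-w^j)\le(n-k)\big(j-l+1-\eps(j+1)\big)\qquad\text{for }l=0,\dots,i.
\end{equation}
For $i=0$ this only asks for at most $(1-\eps)(n-k)(j+1)$ errors in the window. The errors are estimated from the syndrome alone, so the method also applies at any later instant at which the preceding blocks are known.

\begin{Thm}\label{main}
For every $\eps\in(0,1)$ there are a constant $C$ and a deterministic algorithm with the following property. Let $1\le k<n$ and $0\le i\le j\le T$, let $p$ be any prime and $r\ge1$, and let $H(D)$ be given by \eqref{H}. Put $M=n(T+1)$ and $\lambda=\lfloor3M^6/\log_2p\rfloor$. Given $v^0,\dots,v^j$, the algorithm uses $M^C(r\log_2 p)^{O(1)}$ bit operations and returns at most $M^C$ vectors. They include $p^\lambda(w^0,\dots,w^i)$ for every solution of $H^c_jw=0$ over $\ZZ$ that satisfies \eqref{radius}.
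\end{Thm}

The list may also contain vectors that come from no such solution.

\begin{Cor}\label{mdp}
Let $1\le k<n$, $\delta\ge0$, $M=n(L+1)$ and $p>2^{3M^6}$. The code over $\ZZ$ from Lemma \ref{degree} has $d_j^c=(n-k)(j+1)+1$ for all $j\le L$. For fixed $\eps$ and any $j\le L$, one can compute in polynomial time a list of size at most $M^C$ that contains $w^0$ for every codeword whose first $j+1$ blocks are within distance $(1-\eps)(d^c_j-1)$ of the received ones. For $r=1$ the code is MDP of degree at most $\delta$, and of degree exactly $\delta$ if $k$ or $n-k$ divides $\delta$.
\end{Cor}

\begin{proof}
Here $\lambda=0$, so Lemma \ref{degree} and Theorem \ref{main} give all but the last claim. If $k$ or $n-k$ divides $\delta$, a smaller degree would give a smaller $L$, and $d_L^c$ could not meet its bound.
\end{proof}

The radius in the corollary is optimal up to the factor $1-\eps$. At radius $d_j^c$, the multiples of the codeword in the proof of Lemma \ref{degree} already give $p^r$ different first blocks.

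We first give the procedure for a peeling problem. It depends on a small constant $\eta$ and on a string of guessed bits, called the {\bf advice}. A {\bf stage} starts from a state $K$. The advice specifies a power of two $g$, a side (left or right), and five consecutive intervals $W_{-2},\dots,W_2$ of $g$ rows, each ending at a multiple of $g$. Let $W$ be their union and $h=\lfloor\eta g\rfloor$.

\begin{description}
\item[Step A:] Put $S_0=K$ and give every column credit $0$. For $t=0,\dots,h-1$, take the readings in $S_t$ and do the following.
\begin{enumerate}
\item Compute the median of the columns read in $W_{-1}$ and the median of those read in $W_1$, counting an empty reading as $0$.
\item Each row of $W_0$ votes for the column it reads, provided that this column lies between the two medians, inclusive.
\item Raise the credit of each column at a speed equal to its number of votes divided by $g$, until some column with a vote has credit $1$. Add the smallest such column to $S_t$ to obtain $S_{t+1}$.
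\end{enumerate}
\item[Step B:] A column $d\in S_h\setminus K$ is {\bf confirmed} with height $u$ if, in the state $S_h\setminus\{d\}$, more than $g/2$ rows of $W$ read $(d,u)$.
\item[Step C:] Let $z$ be the first row of $W_{-1}$ or the last row of $W_1$, according to the side. Return to $K$. Then, $\lceil h/8\rceil$ times, add the remaining confirmed column that beats the other remaining confirmed columns at $z$ in the current state.
\end{description}

A {\bf run} starts from a base state $B$, adds some columns named in the advice, and performs a number of stages. The last stage is interrupted in Step A at a time $t$ given in the advice, and the output is $S_t\setminus B$. A {\bf program} is a sequence of runs in which each base is the union of the outputs of some earlier runs, as specified by the advice. The following result is proved in Section 4.

\begin{Thm}\label{peel}
For every $\eps\in(0,1)$ there are $\eta$ and $C'$ such that every peeling problem with $M\ge2$ and $|E|\le(1-\eps)N$ has a program, with at most $C'\log_2M$ bits of advice, that forms a state containing $E$. All states formed up to and including that one have fewer than $N$ elements.
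\end{Thm}

\noindent\textbf{List decoding}: Carry out the following steps for each $z_1\in[1,m(j+1)]$.

\begin{description}
\item[Step 1:] Let $s\in\ZZ^{z_1}$ consist of the first $z_1$ entries of $H_j^cv$. Compute an LLL-reduced basis $\mathbf h_1,\dots,\mathbf h_{z_1}$ of
$$\mathcal L=\{\mathbf h\in\Z^{z_1}:\mathbf h s\equiv0\bmod p^r\},$$
with Gram--Schmidt vectors $\mathbf h_a^*$. Let $\ell$ be the largest index with $\|\mathbf h_\ell^*\|\le M\Delta$, or $0$ if there is none. Compute a basis $y_1,y_2,\dots$ of the space $Y\subseteq\Q^{z_1}$ orthogonal to $\mathbf h_1,\dots,\mathbf h_\ell$.
\item[Step 2:] For each $t\in[1,M^2]$ and $x_0\in[0,z_1-1]$, take the rows $x_0+1,\dots,z_1$ of $H_T^c$ and of $\sum_at^{a-1}y_a$. With the computed readings of this rational syndrome, execute all programs with at most $C'\log_2M$ bits of advice. Abandon a program when an instruction cannot be carried out. Record all states formed that have fewer than $z_1-x_0$ elements.
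\item[Step 3:] For each recorded $S$, put $f=f_S(1)$. Let $A'$ be the submatrix of $H^c_T$ on the rows $x_0+1,\dots,x_0+f-1$ and the columns $S[1]$, and let $s'$ be the corresponding part of $s$. Define $\widehat e$ as $(p^\lambda A'^{-1})s'$ on $S[1]$ and as $0$ elsewhere.
\end{description}

\noindent\emph{Output data}: the first $i+1$ blocks of all the vectors $p^\lambda v-\widehat e$.

\medskip
Step 3 is well defined over $\ZZ$: since $\det A'$ is a proper minor, the matrix $p^\lambda A'^{-1}$ has no $p$ in its denominators. We use from \cite{LLL} that a reduced basis is found in polynomial time and satisfies $\|\mathbf h_a\|^2\le2^{\ell-1}\|\mathbf h^*_\ell\|^2$ for $a\le\ell$.

\begin{proof}[Proof of Theorem \ref{main}]
There are $M^{O(1)}$ choices, and each costs polynomial time. It remains to show that a solution $w$ satisfying \eqref{radius} is found. Let $e=v-w$ have support $X$, and let $\mu=\lceil\eps m(j+1)\rceil$. Let $z_1$ maximize $\slack_X$ on $[0,m(j+1)]$. Then \eqref{radius} gives
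\begin{equation}\label{gap}
\slack_X(z_1)-\slack_X(ml)\ge\mu\qquad(0\le l\le i).
\end{equation}
For any set of columns we have $\slack(z)\le\slack(m\lceil z/m\rceil)$. Therefore $z_1>mi$.

Let $E_0$ consist of the columns of $X$ that start by $z_1$, and let $A_0$ be the submatrix on these columns and the first $z_1$ rows. It has full column rank by Lemma \ref{minors}. By Cramer's rule, its left kernel is spanned by integer vectors of length at most $M\Delta$, and these lie in $\mathcal L$. A lattice vector whose last nonzero coordinate in the basis has index $a$ has length at least $\|\mathbf h_a^*\|$. So the left kernel lies in the span of $\mathbf h_1,\dots,\mathbf h_\ell$, and $Y$ lies in the column space of $A_0$.

Let $E\subseteq E_0$ be the set of columns that occur in the expansion of some vector of $Y$. The coefficient of each $c\in E$ in $\sum_at^{a-1}y_a$ is a nonzero polynomial in $t$ of degree less than $M$. So for some $t\le M^2$ this vector is the syndrome of a rational error with support exactly $E$.

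The errors in $E_0\setminus E$ affect only the highest digits. To see this, let $\Delta_0$ be a nonzero maximal minor of $A_0$, and $\Delta_1$ one of the matrix with rows $\mathbf h_1,\dots,\mathbf h_\ell$. For $c\in E_0\setminus E$ there is an integer vector $\mathbf h$ such that $\mathbf hA_0$ is $\Delta_0$ at $c$ and zero elsewhere. It is orthogonal to $Y$, so $\Delta_1\mathbf h\in\mathcal L$ by Cramer's rule. Hence
\begin{equation}\label{kill}
\Delta_0\Delta_1e_c=0\ \text{ in }\ZZ\qquad(c\in E_0\setminus E).
\end{equation}

Since $E\subseteq X$ and $z_1>mi$, inequality \eqref{gap} also holds for $E$. Put $x_0=\slack_E(z_1)-\mu$, so that $x_0\ge\slack_E(z)$ for $0\le z\le mi$. With $N=z_1-x_0$ we have $|E|=N-\mu\le(1-\eps)N$. Apply Theorem \ref{peel} to the problem of Lemma \ref{model}. The execution in Step 2 follows the resulting program until it forms a successful state $S$. This must happen, because a state containing $E$ is successful.

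All columns of $E$ that start by row $x_0+f$ lie in $S[1]$, which has $f-1$ elements. Thus $\slack_E(x_0+f)>x_0$, and so $x_0+f>mi$. This means that all columns of the blocks $0,\dots,i$ start by row $x_0+f$. Let $p^\kappa$ be the exact power of $p$ dividing $\det A'$. We have
$$|\Delta_0\Delta_1\det A'|\le\Delta^2(2^MM\Delta)^M\le2^{3M^6},$$
so \eqref{kill} gives $p^{\lambda-\kappa}e_c=0$ on $E_0\setminus E$. Therefore $p^{\lambda-\kappa}s'=A'(p^{\lambda-\kappa}e_{S[1]})$. Multiplying by $p^\kappa A'^{-1}$ shows that $\widehat e=p^\lambda e$ on $S[1]$. Both vectors vanish on the other columns that start by row $x_0+f$.
\end{proof}

\section{Complexity analysis}

In this section we prove Theorem \ref{peel}. We first show that a run with little advice can continue until it meets many unexpected errors. We then combine runs so that the number of errors accounted for keeps growing.

Put $\theta=\eps/16$ and choose reciprocals of integers
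$$\theta\gg\eta\gg\rho\gg\gamma\gg\zeta,$$
each sufficiently small in terms of the preceding ones. Implied constants depend only on $\eps$.

\begin{Def}
Let $\omega(1)\le\dots\le\omega(N)$ be columns, and put $\omega(x)=0$ for $x<1$ and $\omega(x)=M+1$ for $x>N$. An index $x\in[1,N]$ is a {\bf repetition} if $\omega(x)=\omega(x-1)$. Suppose that some columns of $E$ occurring in $\omega$ are declared {\bf old}; all other columns of $E$ are {\bf new}. We call $\omega$ a {\bf guide} centred at $y\in[1,N]$ if the following hold.
\begin{itemize}
\item[(G1)] Every interval $I\subseteq[1,N]$ containing $y$ has at least $\theta|I|$ repetitions.
\item[(G2)] Let $c=\omega(x)$ be old and $\tau=\lfloor\zeta|x-y|\rfloor$. In the empty state, $c$ beats all columns of $E$ above $\omega(x+\tau)$ at row $x-\tau$, and all those below $\omega(x-\tau)$ at row $x+\tau$.
\end{itemize}
\end{Def}

By Lemma \ref{basic}(i), the statement in (G2) remains true when $\tau$ is increased. The guide is used only to choose the advice.

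\begin{Lem}\label{run}
Suppose that $|E|<N$ and that there is a guide centred at $y$. Then there is a run from the empty state, with $O(\log M)$ bits of advice and all states of size less than $N$, that either forms a state containing $E$ or has an output $K^*$ as follows.

There are $R\ge1$ and an interval $J=[x^-,x^+]\subseteq[0,N+1]$ with $y\in J$ and $|J|\le R/\gamma$. Let $c^\pm$ be the owner of $x^\pm$ in the empty state. Call a column {\bf genuine} if it lies in $E$ and beats both $c^-$ and $c^+$ at some row in the empty state. Then:
\begin{itemize}
\item[(R1)] $K^*$ lies strictly between $c^-$ and $c^+$, and in the state $K^*$ these columns own the rows $x^-$ and $x^+-|K^*|$;
\item[(R2)] all but at most $24\eta\rho R$ elements of $K^*$ are genuine;
\item[(R3)] at least $\rho R/2$ new columns strictly between $c^-$ and $c^+$ are genuine elements of $K^*$ or owners in the state $K^*$;
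\item[(R4)] at most $3\gamma R$ old columns outside $K^*$ occur in $\omega(J)$.
\end{itemize}
\end{Lem}

\begin{proof}
If $N<1/\zeta$, the advice names $E$. So let $N\ge1/\zeta$, and assume that no state below contains $E$. Before each stage we have a state $K$ and an interval $I=[x_1,x_2]\subseteq[1,N]$ containing $y$, of size $R\ge1/\zeta$, such that:
\begin{itemize}
\item[(I1)] $K$ was built by adding owners one at a time, lies in $[\omega(x_1-1),\omega(x_2+1)]$, and has at most $2\eta R$ new columns;
\item[(I2)] for every nonempty interval $I'\subseteq[1,N]\setminus I$ adjacent to $I$, more than $\gamma|I'|$ different old columns outside $K$ occur in $\omega(I')$;
\item[(I3)] at most $2\gamma R$ old columns outside $K$ occur in $\omega(I)$.
\end{itemize}
To begin, let $I$ consist of the rows at distance less than $1/\zeta$ from $y$. The advice names the old columns in $\omega(I)$, and these form $K$. They are owners by (G2), and each stays an owner until it is added, by Lemma \ref{basic}(iii). We then attach to $I$ intervals that violate (I2) until none is left.

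\medskip\noindent\emph{The rows of a stage.} By (G1) and (I1), $|K|\le R-\theta R+3+2\eta R$. So $[x_1,x_2-|K|]$ has at least $\theta R/2$ rows. Take the power of two $g$ with $\theta R/40<g\le\theta R/20$, and place $W$ in this interval at distance at least $g$ from both ends. Put $\tau=\lceil\zeta R/\gamma\rceil$.

Consider any state $S\supseteq K$ with $|S\setminus K|\le h$. Since $\tau+h\le g$, condition (G2) and Lemma \ref{basic}(i) give:
\begin{equation}\label{shield}
\begin{gathered}
\text{if $\omega(x)$ is old and $x_2<x\le y+R/\gamma$, then in $S$}\\
\text{it beats all columns of $E$ above $\omega(x+\tau)$ on all of $W$.}
\end{gathered}
\end{equation}
The analogous statement holds on the left. Let $x^*$ be the first index after $x_2$ that carries an old column outside $S$, or $N+1$ if there is none. Define $x_*$ in the same way on the left. By (I2), these indices are within $h/\gamma+1$ of $I$. So all owners of $W$ in $S$ lie in
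\begin{equation}\label{zone}
[\omega(x_*-\tau),\ \omega(x^*+\tau)].
\end{equation}
This interval contains $K$ and grows with $S$. It contains at most $2\gamma R+2\tau+2\le3\gamma R$ old columns outside $S$.

\medskip\noindent\emph{Step A.} Call a column {\bf seen} if it has owned a row of $W$ in one of the states $S_0,\dots,S_t$ of the current stage. We end the run at the first $t\le h$ for which at least $\rho R$ new columns are seen or belong to $K$.

Before that time, at most $2\rho R$ seen columns lie outside $S_t$, so at most $6\rho R<g/2$ readings in $W$ are incorrect. Each median therefore lies between two owners of its interval. It follows that all correct readings in $W_0$ vote, and that the column added lies between two owners of $W$.

The seen columns number at most $h+2\rho R\le2h$, each has credit at most $1$, and together they gain credit at speed at least $1/2$. Hence credits are raised for a total time of at most $4h$. A column that is added without having been seen got all its credit from incorrect readings. So
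\begin{equation}\label{false}
\text{at most $4h\cdot6\rho R/g\le24\eta\rho R$ columns are added without having been seen.}
\end{equation}

\medskip\noindent\emph{Steps B and C.} Suppose that the run does not end in this stage, and put $S=S_h$. By Lemma \ref{basic}(iii), $W$ has at most $2\rho R+2$ owners in each state $S\setminus\{d\}$. So all confirmed columns lie in $E$ and have the right heights.

By \eqref{false} and (I3), at least $h/2$ columns of $S\setminus K$ are old, seen, and absent from $\omega(I)$. Say that at least $h/4$ of them exceed $\omega(x_2)$, and choose the right side; the other case is symmetric. Let $c'$ be the largest of these columns, and let $P$ consist of all but the $\tau+1$ largest. Then $|P|\ge\lceil h/8\rceil$.

By \eqref{shield}, each $c\in P$ beats all columns $\ge c'$ of $E$ on $W$. Also, $c'$ once owned a row of $W_0$. By Lemma \ref{basic}(i), in $S$ it therefore beats the smaller columns of $E\setminus S$ on all but at most $h$ rows of $W_1\cup W_2$. On these rows, each $c\in P$ beats all of $E\setminus S$.

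Now start from $K$ and add the true owner of $z$, $\lceil h/8\rceil$ times. Let $d$ be one of these owners. When it is added, it equals or beats some $c\in P$ at $z$. By Lemma \ref{basic}(i), it also equals or beats $c$ in $S$ on all but $h$ rows of $W_1$, or on all but $h$ rows of $W_2$. Hence $d\in S$, and $d$ owns at least $g-2h-1$ rows of $W$ in $S\setminus\{d\}$. So $d$ is confirmed. By induction, Step C adds exactly these true owners.

Replace $K$ by the resulting state, and $I$ by $[x_*-\tau,x^*+\tau]\cap[1,N]$, computed for that state. Then attach intervals until (I2) holds. Condition (I1) follows from \eqref{zone}. Each stage adds at least $\eta\theta R/400$ columns, and $|K|\le R$ throughout. So the values of $R$ in all earlier stages add up to at most $400/(\eta\theta)$ times the current one. In (I3), the attached intervals contribute at most $\gamma R$ in total. Each stage contributes at most $2\tau+2$, and these terms add up to less than $\gamma R$. Thus (I3) holds.

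The same estimate shows that there are $O(\log M)$ stages. The advice gives the increase of $\log_2g$ in unary. The new $W$ and the preceding one both lie in $I$, so $O(1)$ bits locate the new one. In total $O(\log M)$ bits suffice.

\medskip\noindent\emph{The last stage.} Let $K^*=S_t$ be the state at which the run ends, and take $R,\tau,x^*,x_*$ at that time. Let $x'$ be the first index such that $2\tau+3$ different old columns outside $K^*$ occur in $\omega([x^*,x'])$. Put $x^+=\min(x'+\tau,N+1)$, or $x^+=N+1$ if $x'$ does not exist. Define $x^-$ symmetrically. Then (I2) gives $|J|\le R/\gamma$, and (I3) gives (R4).

If $x^+\le N$, condition (G2) at $x'$ gives
$$c^+\ge\omega(x'-\tau)>\omega(x^*+\tau).$$
So in all cases $c^+$ is above every column that is seen or lies in $K^*$, and likewise $c^-$ is below all of them. Every column added in building $K^*$ was an owner or lay between two owners of $W$. By Lemma \ref{basic}(iii), no term $c^-$ or $c^+$ was ever deleted from the sequence of owners. This proves (R1). The seen columns and the elements of $K$ are genuine by Lemma \ref{basic}(ii), so \eqref{false} gives (R2).

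Finally, count the columns that were owners at some time of this stage but are now neither owners nor in the state. By Lemma \ref{basic}(iii), adding an owner creates no such column, and adding any other column creates at most one. If the column added is itself a former owner, it leaves the count at the same moment. So the count grows only when an unseen column is added, and by \eqref{false} it is at most $24\eta\rho R\le\rho R/2$. This proves (R3).
\end{proof}

To combine runs we need coordinates that do not move when columns are added. The {\bf word} $\omega_S$ of a state $S$ is the nondecreasing sequence of length $N$ formed by the owners of the $N-|S|$ rows together with the elements of $S$. The latter are {\bf marked}. We extend it by unmarked letters $0$ and $M+1$ as before, and call its indices {\bf positions}.

\begin{Lem}\label{glue}
If $\omega_S$ and $\omega_{S'}$ have the same unmarked letter $c$ at position $x$, then the word of $S''=(S\cap[1,c])\cup(S'\cap[c,M])$ agrees with $\omega_S$ up to $x$ and with $\omega_{S'}$ from $x$ on.
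\end{Lem}

\begin{proof}
The column $c$ owns row $z=x-|S\cap[1,c]|$ in $S$ and row $z'=x-|S'\cap[1,c]|$ in $S'$. By \eqref{value}, the columns $\le c$ compare at row $t$ in $S''$ as they do in $S$. The columns $\ge c$ compare as they do at row $t-z+z'$ in $S'$. So $c$ owns $z$ in $S''$, and the claim follows because owners are nondecreasing.
\end{proof}

A {\bf piece} consists of a state $B$, a set $K$ disjoint from $B$, and an interval of positions. We require that $\omega_B$ and $\omega_{B\cup K}$ have the same unmarked letters $c^-,c^+$ at the two ends of the interval, and that $K$ lies strictly between them. An element of $K$ is {\bf genuine} if it lies in $E$ and beats $c^-$ and $c^+$ at some row in $B$.

The piece can be {\bf applied} to any state whose word agrees with $\omega_B$ on its interval, marks included. By Lemma \ref{glue}, this adds $K$, rewrites the interval as in $\omega_{B\cup K}$, and changes nothing else. In such a state the columns of $[c^-,c^+]$ compare as in $B$, up to a shift of the rows.

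A {\bf history} is a sequence of pieces applied one after the other to the empty state. It is divided into {\bf generations}, within each of which the intervals are disjoint. A subfamily is {\bf closed} if with each piece it contains all earlier pieces whose intervals meet the interval of that piece. The letter at a position is the one written by the last piece covering it, if there is one. Hence a closed subfamily is again a history.

\begin{proof}[Proof of Theorem \ref{peel}]
Put $G=\lceil336/(\eps\rho\gamma\theta)\rceil$, $\xi=\zeta\theta/(16G)$ and $Q=72G/(\eps\xi)$. We build a history, one generation at a time. The decoder never computes the whole history. Instead, the set of a piece of generation $t$ will be the output of a program with at most $(Q+1)^t$ runs, each using $O(\log M)$ bits. The sets of all pieces in its closure will be among the outputs of these runs.

Let $U$ be the final state of the current history. A column is {\bf counted} if it is an owner in $U$ or a genuine element of a piece. The other elements of $U$ are {\bf spurious}. We show that either one of the runs forms a state containing $E$, or we can add a generation such that
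\begin{equation}\label{progress}
\begin{gathered}
\text{the number of counted columns grows by some $\Gamma\ge N/G$,}\\
\text{and the number of spurious columns grows by at most $96\eta\Gamma$.}
\end{gathered}
\end{equation}
Counted columns lie in $E$, so this cannot happen $G$ times, and the theorem follows. By \eqref{progress}, there are never more than $96\eta N\le\eps N/2$ spurious columns. Hence $|E\cup U|<N$, and $\omega_U$ has at least $\eps N/2$ repetitions.

\medskip\noindent\emph{Typical positions.} A piece with interval $J$ is {\bf near} $y$ if $\mathrm{dist}(y,J)\le|J|/\xi$. Call $y\in[1,N]$ {\bf typical} if at most $Q$ pieces are near $y$ and every interval $I\subseteq[1,N]$ containing $y$ has at least $\theta|I|$ repetitions of $\omega_U$.

The intervals of all pieces have total size at most $3GN$, so there are at most $9GN/\xi$ near pairs. The first condition thus fails for at most $\eps N/8$ positions. The union of the intervals with too few repetitions can be covered by some of them with no point covered more than twice. It therefore contains at most $2\theta N=\eps N/8$ repetitions. So at least $\eps N/4$ positions are typical.

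Fix a typical $y$. Let $\A$ be the closure of the pieces near $y$, and let $B$ be its state. A piece outside $\A$ that covers $x$ has size less than $\xi|x-y|$. Take a chain of at most $G$ such pieces, each meeting the next, and suppose that the first covers $x$. Since $(1+\xi)^G-1\le2G\xi$, the chain stays within distance
$$\sigma(x)=\lfloor\zeta\theta|x-y|/8\rfloor$$
of $x$. It follows that the state $S$ of any closed family containing $\A$ satisfies
\begin{equation}\label{close}
\omega_U(x-\sigma(x))\le\omega_S(x)\le\omega_U(x+\sigma(x)).
\end{equation}
For the upper bound, add the missing pieces generation by generation. Whenever one of them covers the current position, move to its right end, where the letter is at least as large and is not changed by that piece. The lower bound is symmetric.

\medskip\noindent\emph{A guide.} The states containing $B$ form a peeling problem with $N-|B|$ rows, column set $E\setminus B$, and function $\alpha(x+|B\cap[1,\beta]|,\beta)$. Let $\omega$ be $\omega_U$ with the letters of $B$ removed, and declare the counted columns outside $B$ to be old. For a position $x$, let $\bar x$ be $x$ minus the number of letters of $B$ at positions $\le x$ of $\omega_U$. No repetition is removed. So (G1) holds at $\bar y$, and
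\begin{equation}\label{dist}
\theta|x-y|\le|\bar x-\bar y|+1.
\end{equation}

To verify (G2), let $c=\omega_U(x)$ be old and put $\sigma=\sigma(x)$. Let $\A_x$ be the closure of $\A$ together with the pieces covering $x$. Its word agrees with $\omega_U$ at $x$, and all pieces of $\A_x\setminus\A$ lie within $\sigma$ of $x$. There are two cases.
\begin{itemize}
\item If $c$ is unmarked, let $S$ be the state of $\A_x$ and put $c^-=c^+=c$.
\item Otherwise $c$ is a genuine element of a piece of $\A_x\setminus\A$, with end letters $c^-$ and $c^+$. Let $S$ be the state of $\A$ together with the pieces of $\A_x$ that precede this piece. The piece can be applied to $S$, since no later piece of $\A$ meets it.
\end{itemize}
In both cases, $c^-$ and $c^+$ are unmarked letters of $\omega_S$ at positions within $\sigma$ of $x$. At some row $z$ between the corresponding rows, $c$ equals or beats both. So at $z$ it beats all columns of $E\setminus S$ outside $[c^-,c^+]$.

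The elements of $S\setminus B$ are letters of $\omega_S$ within $\sigma$ of $x$, and there are at most $2\sigma$ of them. Hence $\bar x-3\sigma\le z\le\bar x+\sigma$, and at $z$ the column $c$ beats all of $E\setminus B$ outside $[\omega_S(x-\sigma),\omega_S(x+\sigma)]$. Since $\sigma(x\pm\sigma)\le3\sigma$, inequality \eqref{close} places this interval inside $[\omega(\bar x-4\sigma),\omega(\bar x+4\sigma)]$. Passing from $S$ to $B$ by Lemma \ref{basic}(i), we obtain the statement of (G2) with $4\sigma$ in place of $\tau$. By \eqref{dist}, $4\sigma\le\zeta|\bar x-\bar y|$. So $\omega$ is a guide.

\medskip\noindent\emph{A new piece.} Apply Lemma \ref{run} with base $B$. This base is a union of outputs from the programs of the at most $Q$ near pieces, which gives the claimed number of runs. If the run forms a state containing $E$, we are done. Otherwise we get $K_y=K^*$, $R_y=R$, and an interval $J$ of rows of $B$. Let $J_y$ be the interval between the corresponding positions of $\omega_B$. By (R1), $(B,K_y,J_y)$ is a piece.

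If $x$ is an end of $J_y$, then by \eqref{close} the number $\bar x$ is within $\sigma(x)$ of the corresponding end of $J$. Now \eqref{dist} gives $|x-y|\le2R_y/(\gamma\theta)$. Consequently $\sigma\le\zeta R_y/(4\gamma)$ on $J_y$. Let $J_y^+$ be $J_y$ enlarged by this amount on both sides. It lies in the interval $I_y$ of radius $3R_y/(\gamma\theta)$ around $y$. By (R4), at most $4\gamma R_y$ old columns outside $K_y$ occur in $\omega_U(J_y^+)$.

\medskip\noindent\emph{The next generation.} By the Vitali covering lemma, we can select typical positions whose intervals $I_y$ are disjoint and have total size at least $\eps N/12$. Since $|I_y|\le7R_y/(\gamma\theta)$, we get
$$\sum_yR_y\ge\eps\gamma\theta N/84 .$$
For each selected $y$, with its own family $\A$, delete the pieces outside $\A$ that meet $J_y$. Also delete all pieces that have one of these in their closure. None of the pieces deleted for $y$ is in $\A$, so they all lie in $J_y^+$.

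The remaining family is closed. Its pieces that meet $J_y$ are exactly those of $\A$ that meet $J_y$, because the intervals $I_y$ are disjoint. So all the new pieces can be applied to it, and they form the next generation. The earlier pieces in the closure of the new piece for $y$ belong to $\A$, as required.

Suppose that a column is no longer counted. Then, for some selected $y$, it was an owner with a position in $J_y^+$ or a genuine element of a piece deleted for $y$. In both cases it is old for $y$, occurs in $\omega_U(J_y^+)$, and is not a genuine element of $K_y$. By (R2), there are at most $(4\gamma+24\eta\rho)R_y\le\rho R_y/4$ such columns for each $y$.

On the other hand, (R3) gives $\rho R_y/2$ columns that are counted now and were not counted before. They are different for different $y$, since the intervals $J_y$ are disjoint. The number of counted columns therefore grows by
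$$\Gamma\ge\frac{\rho}{4}\sum_yR_y\ge\frac NG .$$
By (R2), at most $24\eta\rho\sum_yR_y\le96\eta\Gamma$ spurious columns are added. This proves \eqref{progress} and the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGLR} G.~N. Alfarano, A. Gruica, J. Lieb, J. Rosenthal, Convolutional codes over finite chain rings, MDP codes and their characterization, arXiv:2104.09486.

\bibitem{ANNR} G.~N. Alfarano, D. Napp, A. Neri, V. Requena, Weighted Reed--Solomon convolutional codes, Linear Multilinear Algebra 72 (2024).

\bibitem{ANP} P. Almeida, D. Napp, R. Pinto, A new class of superregular matrices and MDP convolutional codes, Linear Algebra Appl. 439 (2013) 2145--2157.

\bibitem{BE} R. Bar-Yehuda, S. Even, A linear-time approximation algorithm for the weighted vertex cover problem, J. Algorithms 2 (1981) 198--203.

\bibitem{BCPZZ} J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, K.~Z. Zheng, Algorithmic list decoding of Reed--Solomon codes up to capacity, arXiv:2609.08005.

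\bibitem{GHI} H. Gluesing-Luerssen, U. Helmke, J.~I. Iglesias Curto, Algebraic decoding for doubly cyclic convolutional codes, arXiv:0908.0753.

\bibitem{GRS} H. Gluesing-Luerssen, J. Rosenthal, R. Smarandache, Strongly-MDS convolutional codes, IEEE Trans. Inform. Theory 52 (2006) 584--598; arXiv:math/0303254.

\bibitem{GLN} J. G\'omez-Torrecillas, F.~J. Lobillo, G. Navarro, A Sugiyama-like decoding algorithm for convolutional codes, arXiv:1607.07187.

\bibitem{GR} V. Guruswami, A. Rudra, Explicit codes achieving list decoding capacity: error-correction with optimal redundancy, IEEE Trans. Inform. Theory 54 (2008) 135--150.

\bibitem{Je} F.~G. Jeronimo, Algorithmic list decoding at capacity and optimal proximity gaps for Reed--Solomon codes, arXiv:2609.05870.

\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra, L. Lov\'asz, Factoring polynomials with rational coefficients, Math. Ann. 261 (1982) 515--534.

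\bibitem{LNP} J. Lieb, D. Napp, R. Pinto, List decoding of convolutional codes over integer residue rings, arXiv:2006.11245.

\bibitem{LS} J. Lieb, M. Schaller, Construction and decoding of convolutional codes with optimal column distances, arXiv:2601.20825.

\bibitem{MDC} \'A.~L. Mu\~noz Casta\~neda, N. DeCastro-Garc\'ia, M.~V. Carriegos, Decoding convolutional codes over finite rings. A linear dynamical systems approach, arXiv:2411.18316.

\bibitem{NPT} D. Napp, R. Pinto, M. Toste, Column distance of convolutional codes over $\Z_{p^r}$, arXiv:1708.00336.

\bibitem{NW} A.~K. Narayanan, M. Weidner, On decoding Cohen--Haeupler--Schulman tree codes, Proc. SODA 2020, 1337--1356.

\bibitem{NS} P. Nguyen, J. Stern, Merkle--Hellman revisited: a cryptanalysis of the Qu--Vanstone cryptosystem based on group factorizations, Proc. CRYPTO 1997, 198--212.

\bibitem{Ro} J. Rosenthal, An algebraic decoding algorithm for convolutional codes, Progress in Systems and Control Theory 25, Birkh\"auser, 1999.

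\bibitem{SG} C.~W. Sung, X. Gong, A ZigZag-decodable code with the MDS property for distributed storage systems, Proc. IEEE ISIT 2013.

\bibitem{TRS} V. Tom\'as, J. Rosenthal, R. Smarandache, Decoding of convolutional codes over the erasure channel, IEEE Trans. Inform. Theory 58 (2012) 90--108.

\bibitem{Wa} H. Wang, Explicit asymptotically good linear tree codes with efficient decoding, arXiv:2612.00857.

\bibitem{YZ} C. Yuan, R. Zhu, List decoding of Reed--Solomon codes and folded Reed--Solomon codes over Galois rings, arXiv:2511.04135.

\end{thebibliography}

\end{document}
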